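# Full Robustness in Bayesian Modelling of a Scale Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior for a scalar scale with sufficiently heavy tails is known to give way to the prior $1/\sigma$ when it conflicts with the data. We study what can replace a conflicting prior for the covariance matrix of $n\geqslant d$ centred normal vectors in dimension $d$. We introduce an improper prior, called the root prior, which depends on $n$, reduces to $1/\sigma$ if $d=1$, and has its marginal and its Bayes estimator in closed form. Under Stein's loss, the estimator divides each eigenvalue $l_i$ of the sum of squares matrix, taken relative to the prior's scale matrix, by
$$n+\sum_j\frac{\sqrt{l_i}-\sqrt{l_j}}{\sqrt{l_i}+\sqrt{l_j}}.$$
We prove that it is exactly minimax in every dimension, provided that $n\geqslant 3d$. We then construct a proper prior with log-Pareto tails whose posterior merges with the root posterior as its scale matrix moves away from the data, in any direction and at any rates. If the eigenvalues of the scale matrix separate along fixed axes, the limit is the right Haar posterior of the triangular group. This limit is optimal. For $d\geqslant2$, no proper prior gives way to the Jeffreys prior in all such conflicts, and any other limit that is free of the conflicting values has a larger risk.

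**Keywords:** Bayesian robustness, conflicting prior, covariance matrix, log-Pareto tails, minimax estimation, right Haar prior, Stein's loss

## 1 Introduction

A proper prior for a covariance matrix requires a scale matrix, and a poor choice can dominate the inference. With an inverse Wishart prior, for instance, the estimate is unbounded as a function of that choice. We would like the posterior to discard the part of the prior that the data contradict, and to fall back on a procedure that is good in its own right.

The rejection of conflicting information by heavy tails was established for a location parameter by Dawid (1973) and O'Hagan (1979); see O'Hagan and Pericchi (2012) for a review. For a scale parameter, Andrade and O'Hagan (2006) obtained partial rejection. Desgagné (2013) obtained full rejection with tails of logarithmic type, and observed that a rejected prior leaves the non-informative prior $1/\sigma$ behind. Conflicting priors for regression coefficients are treated by Gagnon (2023). The results on covariance matrices of Hamura et al. (2025) and Arashi (2026) concern outlying observations, with the prior held fixed.

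For a normal variance, $1/\sigma$ is an ideal fallback: it is the Jeffreys prior, and its Bayes estimator is explicit and minimax. For a matrix these properties come apart, since the Jeffreys estimator is not minimax under Stein's loss (James and Stein 1961). Explicit minimax estimators were given by Takemura (1984), Dey and Srinivasan (1985) and Perron (1992), but they are not derived from priors. The shrinkage priors of Yang and Berger (1994) and Berger et al. (2020) perform well in simulations, but require Markov chain computation and come with no proof of minimaxity. Komaki (2009) obtained Bayesian minimax predictive densities for $d=2$. To our knowledge, no generalized Bayes estimator in closed form has been shown to be minimax under Stein's loss in arbitrary dimension.

In this paper we construct such an estimator, minimax for $n\geqslant3d$, together with a proper prior that falls back on it in every conflict. We also show that the trace left by this prior is the least possible. The observations are normal throughout, and the conflict comes from the prior's scale matrix.

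In Section 2, we define the root prior and its proper version. As in Strawderman (1971) and Berger (1980), the priors are tuned to the sampling model so that their marginals are simple. Their existence rests on an integral over complex matrices.

Section 3 contains the main results. Theorem 1 describes the resolution of conflicts and Theorem 2 establishes minimaxity. Some special cases follow.

In Section 4, we consider arbitrary proper priors and describe the limits that they can have. This is a Bayesian counterpart to the work of Takemura and Sheena (2005) on tail minimaxity when the eigenvalues are infinitely dispersed.

A numerical illustration and concluding remarks form Sections 5 and 6. All proofs are collected in Section 7.

## 2 Root priors

### 2.1 Definitions

Fix integers $n\geqslant d\geqslant1$, and let $\mathcal P$ be the set of real positive definite $d\times d$ matrices. For $S\in\mathcal P$ with eigenvalues $l_1\geqslant\dots\geqslant l_d$, we write
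$$x_i=\sqrt{l_i},\qquad t_i=\log l_i,\qquad \omega(S)=\max_i|t_i|.$$
We also set $\partial_i=\partial/\partial t_i$ and
$$k_i=n+d+1-2i,\qquad i=1,\dots,d.$$

**Definition 1** (Kernel)**.** *The kernel of a measure $\pi$ on $\mathcal P$ is*
$$q(S)=\int|\Sigma|^{-n/2}\exp\{-\operatorname{tr}(S\Sigma^{-1})/2\}\,\pi(d\Sigma),\qquad S\in\mathcal P.$$

A finite kernel determines $\pi$, because it is a Laplace transform.

**Definition 2** (Root kernel)**.** *The root kernel is*
$$q_0(S)=|S|^{-(n-d+1)/2}\prod_{i<j}(x_i+x_j)^{-2}.$$

**Definition 3** (Log-Pareto root kernel)**.** *Let $\alpha>d$ and $\tau>2(\alpha+1)$. For $\sigma\geqslant1$, set*
$$J_\sigma(S)=\prod_{i=1}^d\Big(1+\frac1{\sigma l_i}\Big)^{-(n-d+1)/2}\exp\big(-\sqrt{l_i/\sigma}\big),\qquad h(S)=\int_1^\infty\frac{J_\sigma(S)}{\sigma(\tau+\log\sigma)^{\alpha+1}}\,d\sigma.$$
*The log-Pareto root kernel is $q_1=q_0h$.*

The factor $J_\sigma$ roughly confines the eigenvalues to $(1/\sigma,\sigma)$. The scalar $\sigma$ receives a log-regularly varying weight in the sense of Desgagné (2013). We write
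$$\varepsilon=2(\alpha+1)/\tau<1,$$
and $C$ denotes constants that depend only on $(n,d,\alpha)$.

### 2.2 Properties

A function of the eigenvalues need not come from any prior. The first proposition shows that ours do.

**Proposition 1** (Existence)**.** *The functions $q_0$ and $q_1$ are the kernels of positive, orthogonally invariant measures on $\mathcal P$.*

Proof. See Section 7.1.

**Proposition 2** (Slow variation)**.** *With $\omega=\omega(S)$, we have*

**i)** $h(S)\leqslant C(\tau+\omega)^{-\alpha}$*, and $h(S)\sim\omega^{-\alpha}/\alpha$ as $\omega\to\infty$,*

**ii)** $2\sum_i|\partial_i\log h|\leqslant\min\{\varepsilon,\ C/(\tau+\omega)\}$.

Proof. See Section 7.2.

**Proposition 3** (Integrability)**.** *The measure with kernel $q_0$ is infinite, and the measure with kernel $q_1$ is finite.*

Proof. See Section 7.3.

The first measure is the *root prior* $\pi_0$. The second, once normalized, is the *log-Pareto root prior* $\pi_1$.

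## 3 Resolution of conflicts in a scale matrix model

### 3.1 The scale matrix model and notation

The model has two components.

i) Given $\Sigma$, the vectors $X_1,\dots,X_n$ are independent $N_d(0,\Sigma)$, and $S=\sum_iX_iX_i^\top$.

ii) The prior is the image of a standard prior $\pi$ under $\Sigma\mapsto A\Sigma A^\top$. Its *scale matrix* is $\Phi=AA^\top$.

For $\pi_0$ and $\pi_1$ the prior depends on $A$ only through $\Phi$, and $\Phi/n$ acts as a guess for $\Sigma$. Their marginal densities are denoted by $m_0(S\mid\Phi)$ and $m_1(S\mid\Phi)$.

If $\pi$ has kernel $q$, the prior in ii) has a kernel proportional to $q_A(S)=q(A^{-1}SA^{-\top})$. With $\Omega=\Sigma^{-1}$, the posterior satisfies
$$E\big[\exp\{-\operatorname{tr}((S'-S)\Omega)/2\}\mid S\big]=q_A(S')/q_A(S),\qquad S'\in\mathcal P.\tag{1}$$

Stein's loss is $\operatorname{tr}(\delta\Omega)-\log|\delta\Omega|-d$, and its risk is denoted by $R(\Sigma,\delta)$. The Bayes estimator, generalized if the prior is improper, is
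$$\delta=E[\Omega\mid S]^{-1}=\{-2\nabla\log q_A(S)\}^{-1};\tag{2}$$
see Haff (1991) for such representations. By James and Stein (1961), the minimax risk is
$$r^*=\sum_{i=1}^d\big(\log k_i-E\log\chi^2_{n-i+1}\big).$$

Let $S=LL^\top$ and $\Sigma=\Gamma\Gamma^\top$ be the lower triangular Cholesky factorizations. The Jeffreys prior has kernel proportional to $\prod_iL_{ii}^{-n}$, and its estimator is $S/n$. The *right Haar prior* $\prod_i\Gamma_{ii}^{-(d-i+1)}d\Gamma$ has kernel proportional to $\prod_iL_{ii}^{-k_i}$, as the substitution $\Gamma=L\Gamma'$ shows. Under the right Haar prior, $\Gamma^{-1}L$ has the same law a posteriori as in repeated sampling, so credible sets based on this pivot have exact coverage.

In the rest of this section the eigenvalues are taken relative to $\Phi$:
$$\Phi^{-1/2}S\Phi^{-1/2}=O\operatorname{diag}(l_i)O^\top,\qquad \omega=\max_i|\log l_i|,$$
with $O$ orthogonal. A *conflict* is any sequence of pairs $(S,\Phi)$ with $\omega\to\infty$. No restriction is placed on the eigenvectors or on the rates.

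For $d\geqslant2$, a conflict is *complete* if $S$ is fixed, $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_d)$ and $\phi_{i+1}/\phi_i\to\infty$ for every $i<d$. Any other fixed axes reduce to this case by an orthogonal change of coordinates.

Finally, we define
$$\delta_0=\Phi^{1/2}O\operatorname{diag}\Big(\frac{l_i}{\psi_i}\Big)O^\top\Phi^{1/2},\qquad \psi_i=n+\sum_{j=1}^d\frac{\sqrt{l_i}-\sqrt{l_j}}{\sqrt{l_i}+\sqrt{l_j}}.\tag{3}$$

### 3.2 Resolution of conflicts

**Theorem 1** (Robustness)**.** *Let $n\geqslant d$, $\alpha>d$ and $\tau>2(\alpha+1)$. Then:*

**a)** *As $\omega\to\infty$, $m_1(S\mid\Phi)\sim\kappa\,\omega^{-\alpha}m_0(S\mid\Phi)$ for a constant $\kappa>0$.*

**b)** *As $\omega\to\infty$, the Prokhorov distance between the posterior laws of $S^{1/2}\Sigma^{-1}S^{1/2}$ under $\pi_1$ and under $\pi_0$ tends to $0$.*

**c)** *The Bayes estimator for $\pi_0$ is $\delta_0$. The Bayes estimator $\delta_1$ for $\pi_1$ is given by (3) with $\psi_i$ replaced by $\psi_i+\varepsilon_i$, where*
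$$\sum_i|\varepsilon_i|\leqslant\min\{\varepsilon,\ C/(\tau+\omega)\}.$$
*In particular, for all $S$ and $\Phi$, in the positive semidefinite order,*
$$\frac{S}{n+d-1+\varepsilon}\leqslant\delta_1\leqslant\frac{S}{n-d+1-\varepsilon}.\tag{4}$$

**d)** *In every complete conflict, the posterior of $\Sigma$ under $\pi_1$ converges in distribution to the right Haar posterior.*

Proof. See Section 7.4.

The next theorem measures the quality of the fallback. It holds at finite sample sizes and for every value of $\Phi$.

**Theorem 2** (Minimaxity)**.** *Let $n\geqslant3d$. For all $\Sigma,\Phi\in\mathcal P$:*

**a)** *$R(\Sigma,\delta_0)\leqslant r^*$, with strict inequality if $d\geqslant2$. Thus $\delta_0$ is generalized Bayes and minimax.*

**b)** *With $\omega_\Sigma=\omega(\Phi^{-1/2}\Sigma\Phi^{-1/2})$,*
$$R(\Sigma,\delta_1)\leqslant R(\Sigma,\delta_0)+\min\{2\varepsilon,\ C/(\tau+\omega_\Sigma)\}.$$

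Proof. See Section 7.5.

However badly $\Phi$ is chosen, the risk of the proper Bayes estimator therefore exceeds the minimax risk by at most $2\varepsilon$. This bound on the excess vanishes as the misspecification grows.

### 3.3 Special cases

**A scalar scale.** If $d=1$, then $q_0(S)=S^{-n/2}$ and $\pi_0$ is proportional to $d\Sigma/\Sigma$. We recover the limit found by Desgagné (2013), and $\delta_0=S/n$.

**A wrong overall magnitude.** Let $S$ be fixed and $\Phi=\phi\Phi_0$, with $\phi\to0$ or $\infty$. Since $q_0$ is homogeneous, the root posterior does not depend on $\phi$. By result b) of Theorem 1, it is the limit of the posterior under $\pi_1$. The magnitude $\phi$ is rejected, while the shape $\Phi_0$, which is not in conflict, is still used.

**Some wrong ratios.** Each pair of eigenvalues enters (3) through one term. If $l_i/l_j\to\infty$, this term tends to $1$ and only the order of the pair is remembered. Ratios that stay bounded continue to produce shrinkage. In a complete conflict, $\psi_i\to k_i$ for every $i$.

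For $d=2$, $\psi_1$ and $\psi_2$ are averages of $k_1$ and $k_2$ with weights $x_i/(x_1+x_2)$. The same weights occur in the estimator of Takemura (1984), which averages $1/k_1$ and $1/k_2$ instead.

## 4 Limits attainable by proper priors

The limit in result d) of Theorem 1 is free of the values $\phi_i$, but it depends on the ordered axes of $\Phi$. One might hope that another prior would erase this trace and yield the Jeffreys posterior. That is impossible. Write $D(z)=z-1-\log z$.

**Theorem 3** (Least trace)**.** *Let $n\geqslant d\geqslant2$, and let $\pi$ be any proper prior on $\mathcal P$.*

**a)** *Its Bayes estimator violates $\delta\geqslant S/(n+d-1)$ for some $S$, and violates $\delta\leqslant S/(n-d+1)$ for some $S$.*

**b)** *Suppose that, for each $S$, the posterior converges in distribution to one and the same law on $\mathcal P$ in all complete conflicts, whatever the factors $A$ of $\Phi$. Then the limit is the posterior with kernel $\prod_iL_{ii}^{-a_i}$, for some positive $a_1,\dots,a_d$ such that*
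$$a_1+\dots+a_r\geqslant k_1+\dots+k_r,\qquad r=1,\dots,d,\tag{5}$$
*with equality for $r=d$. The Bayes estimator of this limit has constant risk $r^*+\sum_iD(k_i/a_i)$.*

**c)** *If, in b), $a_i=k_i$ for every $i$, then $\int|\Sigma|^\eta\,\pi(d\Sigma)=\infty$ for every $\eta\neq0$.*

Proof. See Section 7.6.

Result a) shows that the bounds (4) are the best possible up to $\varepsilon$, which can be made arbitrarily small.

The Jeffreys posterior has $a_i=n$, which contradicts (5) because $k_1=n+d-1$. The right Haar posterior is the only solution with equality throughout (5), and the only one with a minimax estimator. Result c) shows that it can be reached only with tails heavier than every power.

## 5 Example

An analyst observes $n=12$ returns on $d=3$ assets and obtains $S=12I$. The prior guesses for the three volatilities were $1/\phi$, $1$ and $\phi$, so that $\Phi=12\operatorname{diag}(\phi^{-2},1,\phi^2)$. Formula (3) gives $\delta_0=\operatorname{diag}(12/\psi_i)$, with
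$$\psi_1=12+\frac{\phi-1}{\phi+1}+\frac{\phi^2-1}{\phi^2+1},\qquad\psi_2=12,\qquad\psi_3=24-\psi_1.$$
Table 1 compares it with the estimator $(S+\Phi/4)/15$, which comes from an inverse Wishart prior with three degrees of freedom and the same guess.

Table 1: Estimates of the first and third variances.

| $\phi$ | Root, first | Root, third | Inverse Wishart, first | Inverse Wishart, third |
|---|---|---|---|---|
| 1 | 1.000 | 1.000 | 1.000 | 1.0 |
| 3 | 0.902 | 1.121 | 0.822 | 2.6 |
| 10 | 0.870 | 1.176 | 0.802 | 20.8 |
| $\infty$ | 0.857 | 1.200 | 0.800 | $\infty$ |

Under the proper prior $\pi_1$, the three divisors differ from the $\psi_i$ by at most $\varepsilon$ in total, and the limit in the last row is unchanged.

## 6 Conclusion

For a normal scale matrix, the root prior takes over the role that $1/\sigma$ plays for a scalar. It is what remains of the log-Pareto root prior in a conflict, its estimator is explicit, and that estimator is minimax if $n\geqslant3d$. In a complete conflict the limit is the right Haar posterior. The Jeffreys posterior cannot be the common limit of these conflicts for any proper prior.

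The results have some restrictions. The priors depend on $n$, and outlying observations are not treated. The proper Bayes estimator is shown to be within $2\varepsilon$ of minimax, not exactly minimax. We have not determined whether $\delta_0$ is minimax throughout the range $d\leqslant n<3d$.

## 7 Proofs

For $t\in\mathbb R^d$, we write $e^t=\operatorname{diag}(e^{t_i})$. Two standard facts are used repeatedly. First, by the Courant–Fischer formula, the ordered log-eigenvalues of $BVB^\top$ and $BB^\top$ differ by at most $\omega(V)$, for $V\in\mathcal P$ and $B$ invertible. Second, in the coordinates $S=Oe^tO^\top$ with $t_1>\dots>t_d$,
$$|S|^{(n-d-1)/2}\,dS\propto e^{k\cdot t/2}\,W(t)\,dt\,dO,\qquad W(t)=\prod_{i<j}(1-e^{t_j-t_i}),\tag{6}$$
where $dO$ is Haar measure (Muirhead 1982, Section 3.2). Hence a prior with kernel $q$ gives $(t,O)$ a marginal density proportional to
$$W(t)\,G(t,O),\qquad G(t,O)=e^{k\cdot t/2}q(Oe^tO^\top).\tag{7}$$
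By Tonelli's theorem, the prior is finite if and only if (7) is integrable.

### 7.1 Proof of Proposition 1

We first show that, for $c>0$ and $S\in\mathcal P$,
$$\int|H|^{-d-1/2}\exp\Big\{-\tfrac12\operatorname{tr}(SH)-\tfrac{c^2}2\operatorname{tr}H^{-1}\Big\}\,dH=\kappa_c\,\frac{\exp(-c\sum_ix_i)}{\prod_{i<j}(x_i+x_j)},\tag{8}$$
where $H$ ranges over the *complex* Hermitian positive definite matrices and $\kappa_c>0$. Matrix Bessel integrals of half-integer order are known to be elementary; see for instance Alexandrov (2018). We give a direct derivation.

Let $\Delta(y)=\prod_{i<j}(y_i-y_j)$. By continuity we may assume that the $l_i$ are distinct. If $H=U\operatorname{diag}(y)U^*$ with $U$ unitary, then $dH\propto\Delta(y)^2\,dy\,dU$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\int\exp\{-\operatorname{tr}(SU\operatorname{diag}(y)U^*)/2\}\,dU\propto\frac{\det[e^{-l_iy_j/2}]}{\Delta(l)\Delta(y)},$$
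with a constant depending only on $d$. Expand the remaining Vandermonde determinant $\Delta(y)$ and integrate term by term. The left side of (8) is then a constant multiple of
$$\frac{\det[f_{j-1}(x_i)]}{\Delta(l)},\qquad f_r(x)=\int_0^\infty y^{-3/2-r}\exp\Big(-\frac{x^2y}2-\frac{c^2}{2y}\Big)dy.$$
Now $f_0(x)=\sqrt{2\pi}\,c^{-1}e^{-cx}$ and $f_{r+1}=-c^{-1}\partial f_r/\partial c$. Thus $e^{cx}f_r(x)$ is a polynomial in $x$ of degree exactly $r$, and the determinant is a constant multiple of $\Delta(x)\exp(-c\sum_ix_i)$. Since $\Delta(l)=\Delta(x)\prod_{i<j}(x_i+x_j)$, equation (8) follows.

Next, take $c=1/(2\sqrt\sigma)$. Give each of $H_1$ and $H_2$ the measure $|H|^{-d-1/2}\exp(-c^2\operatorname{tr}H^{-1}/2)\,dH$. Give a real $d\times(n-d+1)$ matrix $Z$ the measure $\exp\{-\operatorname{tr}(ZZ^\top)/(2\sigma)\}\,dZ$. Consider the image of the product measure under
$$\Omega=\operatorname{Re}H_1+\operatorname{Re}H_2+ZZ^\top\in\mathcal P.$$
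For real symmetric $S$ we have $\operatorname{tr}(SH)=\operatorname{tr}(S\operatorname{Re}H)$. By (8) and a Gaussian integral, a constant multiple $\mu_\sigma$ of this image satisfies
$$\int e^{-\operatorname{tr}(S\Omega)/2}\mu_\sigma(d\Omega)=\frac{\exp(-\sum_ix_i/\sqrt\sigma)}{|S+\sigma^{-1}I|^{(n-d+1)/2}\prod_{i<j}(x_i+x_j)^2}=q_0(S)J_\sigma(S).$$
Mixing over $\sigma$ as in Definition 3 gives a measure on $\mathcal P$ with Laplace transform $q_1$.

As $\sigma\to\infty$, $q_0J_\sigma\to q_0$ on $\mathcal P$. Apply the continuity theorem to the finite measures $e^{-\operatorname{tr}\Omega/2}\mu_\sigma(d\Omega)$. It yields a measure $\mu_\infty$ on the positive semidefinite matrices with Laplace transform $q_0$. By uniqueness of Laplace transforms, all these measures are orthogonally invariant.

It remains to exclude singular matrices. Suppose that $\mu_\infty$ charges the singular matrices of norm at most $b$. For such a matrix, $v^\top\Omega v\leqslant b/\lambda$ whenever $v$ is within distance $\lambda^{-1/2}$ of a unit null vector. Averaging over unit vectors $v$ gives
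$$\liminf_{\lambda\to\infty}\lambda^{(d-1)/2}q_0(I+\lambda vv^\top)>0,$$
where the value of $q_0$ does not depend on $v$. But Definition 2 gives $q_0(I+\lambda vv^\top)=O(\lambda^{-(n+d-1)/2})$, a contradiction.

Multiplying the measures with transforms $q_0$ and $q_1$ by $|\Omega|^{-n/2}$, and setting $\Sigma=\Omega^{-1}$, gives the required priors. □

### 7.2 Proof of Proposition 2

Put $s=\log\sigma$. Then $J_\sigma=J(s)=\prod_iF_1(t_i+s)F_2(t_i-s)$, where
$$F_1(z)=(1+e^{-z})^{-(n-d+1)/2},\qquad F_2(z)=\exp(-e^{z/2}).$$
Both functions take values in $(0,1)$, with $F_1$ increasing and $F_2$ decreasing.

If $s\leqslant\omega$, an index with $|t_i|=\omega$ shows that $J(s)\leqslant e^{-(\omega-s)/2}$. Since $\tau+\omega\leqslant(\tau+s)(1+\omega-s)$, we obtain, for $p\in\{\alpha+1,\alpha+2\}$,
$$\int_0^\omega J(s)(\tau+s)^{-p}\,ds\leqslant C(\tau+\omega)^{-p}.\tag{9}$$
If $s\geqslant\omega$, then $\{F_1(s-\omega)F_2(\omega-s)\}^d\leqslant J(s)\leqslant1$. The lower bound is positive and increases to $1$ with $s-\omega$. Together with (9), this proves i), and also $h\geqslant C^{-1}(\tau+\omega)^{-\alpha}$.

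The monotonicity of $F_1$ and $F_2$ gives $\sum_i|\partial_iJ|\leqslant\partial J/\partial s$. Integrating by parts and dropping the negative boundary term,
$$\sum_i|\partial_ih|\leqslant(\alpha+1)\int_0^\infty J(s)(\tau+s)^{-\alpha-2}\,ds.$$
The right side is at most $(\alpha+1)h/\tau$. By (9), it is also at most $C(\tau+\omega)^{-\alpha-1}$. Dividing by $h$ proves ii). □

### 7.3 Proof of Proposition 3

We can write
$$q_0(S)=e^{-k\cdot t/2}\prod_{i<j}(1+x_j/x_i)^{-2}.\tag{10}$$
For $q_0$, the function (7) is therefore $\prod_{i<j}\tanh\{(t_i-t_j)/4\}$. It is invariant under a common shift of the $t_i$, so it is not integrable. For $q_1$ it is at most $h\leqslant C(\tau+\omega)^{-\alpha}$, which is integrable on $\mathbb R^d$ because $\alpha>d$. □

### 7.4 Proof of Theorem 1

We begin with a factorization that is also needed for Theorem 3.

**Lemma 1.** *Let $M$ be lower triangular with positive diagonal, and let $s\in\mathbb R^d$ vary so that $s_i-s_{i+1}\to\infty$ for each $i<d$. Set $s_i'=s_i+2\log M_{ii}$. Then $e^{s/2}M=Ue^{s'/2}N$, where $U$ is orthogonal and $N\to I$.*

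Proof. The matrix $e^{s/2}Me^{-s'/2}$ is lower triangular and tends to $I$. Write its QR factorization as $UT$, with $T$ upper triangular and $T\to I$. Then $N=e^{-s'/2}Te^{s'/2}$ also tends to $I$, because its entries above the diagonal are those of $T$ multiplied by factors tending to $0$. □

**Proof of result a).** The ratio $m_1/m_0$ is a constant multiple of $h(\Phi^{-1/2}S\Phi^{-1/2})$, and Proposition 2 i) applies.

**Proof of result b).** Put $Y=S^{1/2}\Omega S^{1/2}$ and $B=\Phi^{-1/2}S^{1/2}$. By (1), under $\pi_j$,
$$E\big[\exp\{-\operatorname{tr}((V-I)Y)/2\}\mid S\big]=\frac{q_j(BVB^\top)}{q_j(BB^\top)},\qquad V\in\mathcal P,\quad j=0,1.$$
Differentiating Definition 2 gives
$$-2\,\partial_i\log q_0=n-d+1+2\sum_{j\neq i}\frac{x_i}{x_i+x_j}=\psi_i\in[n-d+1,\ n+d-1].\tag{11}$$
By (11) and Proposition 2 ii), both transforms are at most $e^{C\omega(V)}$, uniformly in $(S,\Phi)$. Both families of laws are thus tight. By Proposition 2 i), the ratio of the two transforms tends to $1$ for each $V$ as $\omega\to\infty$. Along any subsequence on which both laws converge, their limits have the same transform for $V\geqslant I$, and so they coincide.

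**Proof of result c).** The gradient of a smooth symmetric function of the eigenvalues is diagonal in the eigenbasis. Hence (2) and (11) give (3) for $\pi_0$, and give $\varepsilon_i=-2\,\partial_i\log h$ for $\pi_1$. The bounds follow from Proposition 2 ii) and (11).

**Proof of result d).** Apply Lemma 1 with $s_i=-\log\phi_i$ and $M=L$. The eigenvalues of $\Phi^{-1/2}S\Phi^{-1/2}$ then satisfy $l_i\sim L_{ii}^2/\phi_i$. In particular, $\omega\to\infty$ and $x_j/x_i\to0$ for $i<j$. The same holds for any $S'=L'L'^\top$ in $\mathcal P$. By (10) and Proposition 2 i), the right side of (1) tends to $\prod_i(L'_{ii}/L_{ii})^{-k_i}$. This is the Laplace transform of the right Haar posterior of $\Omega$. That law is carried by $\mathcal P$, so the posterior of $\Sigma=\Omega^{-1}$ converges as well. □

### 7.5 Proof of Theorem 2

By invariance of the loss we take $\Phi=I$. Put $\varphi_i=1/\psi_i$ and $Y_i=l_i(O^\top\Omega O)_{ii}$.

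**Proof of result a).** Since $E\log|S\Omega|=\sum_i\log k_i-r^*$,
$$R(\Sigma,\delta_0)-r^*=E\sum_i\{Y_i\varphi_i-\log(k_i\varphi_i)-1\}.\tag{12}$$
By (6), the sampling density of $(t,O)$ is proportional to $W(t)\exp\{\sum_i(k_it_i-Y_i)/2\}$. It vanishes at both ends of the range of each $t_i$, and $\varphi_i$ is bounded with bounded derivatives. Integration by parts gives the Stein–Haff identity
$$E[Y_i\varphi_i]=E[(k_i+2\,\partial_i\log W)\varphi_i+2\,\partial_i\varphi_i].$$
Substituting in (12), we find $r^*-R(\Sigma,\delta_0)=E[g_1+g_2-g_3]$, where
$$g_1=-2\sum_i\partial_i\varphi_i,\qquad g_2=2\sum_{i<j}\frac{l_j(\varphi_j-\varphi_i)}{l_i-l_j},\qquad g_3=\sum_iD(k_i\varphi_i).$$
We prove that $g_3\leqslant g_1+g_2$ whenever the eigenvalues are distinct, by splitting the inequality into pairs and triples of indices.

*Expansion of $g_1$ and $g_2$.* We have $\psi_i=\psi(x_i)$, where
$$\psi(x)=n-d+2\sum_{m=1}^d\frac{x}{x+x_m}$$
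is increasing and concave. The assumption $n\geqslant3d$ gives
$$n-d\leqslant\psi(x)\leqslant n+d\leqslant2(n-d).\tag{13}$$
Define
$$w_{ij}=\frac{x_j}{x_i+x_j}\leqslant\frac12\quad(i<j),\qquad K_{ijm}=\frac{x_ix_jx_m}{(x_i+x_j)(x_i+x_m)(x_j+x_m)}.$$
Direct calculation gives
$$\partial_i\psi_i=\sum_{j\neq i}\frac{x_ix_j}{(x_i+x_j)^2},\qquad \psi_i-\psi_j=2\sum_{m=1}^d\frac{x_m(x_i-x_j)}{(x_i+x_m)(x_j+x_m)}.$$
It follows that
$$g_1=2\sum_{i<j}w_{ij}(1-w_{ij})(\varphi_i^2+\varphi_j^2),\qquad g_2=4\sum_{i<j}\sum_{m=1}^d\frac{x_j}{x_i}K_{ijm}\,\varphi_i\varphi_j.\tag{14}$$

*A bound on $g_3$.* From (3), $\psi_i\leqslant n+d-i$. Therefore
$$k_i\varphi_i\geqslant1-\frac{i-1}{n+d-i}\geqslant\frac23.$$
The ratio
$$\frac{D(z)}{(z-1)^2}=\int_0^1\frac{1-s}{\{1+s(z-1)\}^2}\,ds$$
decreases in $z$, and at $z=2/3$ it equals $9\log(3/2)-3<0.65$. Since $\psi_i-k_i=2\sum_{j<i}w_{ji}-2\sum_{j>i}w_{ij}$, we obtain
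$$g_3\leqslant2.6\sum_i\varphi_i^2\Big(\sum_{j<i}w_{ji}-\sum_{j>i}w_{ij}\Big)^2.\tag{15}$$
Once the squares are expanded, every term in (14) and (15) involves exactly two or exactly three distinct indices.

*Pairs.* Fix $i<j$ and write $w=w_{ij}$. The contribution of this pair to (15) is $2.6\,w^2(\varphi_i^2+\varphi_j^2)$. Its contribution to $g_1$ is at least $2w^2(\varphi_i^2+\varphi_j^2)$. Its contribution to $g_2$, from $m\in\{i,j\}$, is $4w^2\varphi_i\varphi_j$. By (13), $1\leqslant\varphi_j/\varphi_i\leqslant2$, so
$$0.6(\varphi_i^2+\varphi_j^2)\leqslant1.5\,\varphi_i\varphi_j<4\varphi_i\varphi_j.$$
Each pair thus contributes strictly more to $g_1+g_2$ than to (15).

*Triples.* Fix $i<j<m$, write $K=K_{ijm}$, and set
$$\beta=x_j/x_i,\qquad\gamma=x_m/x_j,\qquad u=\varphi_i/\varphi_j,\qquad v=\varphi_m/\varphi_j.$$
Then $\beta,\gamma,u\in(0,1]$ and $v\geqslant1$. By concavity and (13),
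$$\psi_m\geqslant\gamma\psi_j+(1-\gamma)(n-d)\geqslant(1+\gamma)\psi_j/2,$$
that is,
$$(1+\gamma)v\leqslant2.\tag{16}$$
The contribution of the triple to (15) is
$$5.2\,\big(\varphi_i^2w_{ij}w_{im}+\varphi_m^2w_{im}w_{jm}-\varphi_j^2w_{ij}w_{jm}\big),$$
where
$$w_{ij}w_{im}=K\beta(1+\gamma),\qquad w_{im}w_{jm}=K\gamma(1+\beta),\qquad w_{ij}w_{jm}=K(1+\beta\gamma).$$
Its contribution to $g_2$ is $4K\varphi_j^2(\beta u+\gamma v+\beta\gamma uv)$. The first contribution minus the second equals $4K\varphi_j^2F$, with
$$F=1.3\{\beta(1+\gamma)u^2+\gamma(1+\beta)v^2-1-\beta\gamma\}-\beta u-\gamma v-\beta\gamma uv.$$
We show that $F<0$.

The part of $F$ that involves $u$ is $\beta\{1.3(1+\gamma)u^2-(1+\gamma v)u\}$. It is convex in $u$ and vanishes at $u=0$. It is non-negative at $u=1$, because (16) and $(3\gamma-1)^2\geqslant0$ give
$$1+\gamma v\leqslant\frac{1+3\gamma}{1+\gamma}\leqslant\frac98(1+\gamma).$$
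It is therefore enough to take $u=1$. Then $F$ is affine in $\beta$, and we check the two endpoints.

At $\beta=0$, we have $F=1.3(\gamma v^2-1)-\gamma v<0$, since $\gamma v^2\leqslant4\gamma/(1+\gamma)^2\leqslant1$.

At $\beta=1$, we use $v\geqslant1$ and $\gamma v\leqslant2-v$ to get
$$F=\gamma v(2.6v-2)-1\leqslant(2-v)(2.6v-2)-1=-2.6v^2+7.2v-5.$$
This is negative, because its discriminant is $51.84-52<0$.

Summing over pairs and triples gives $g_3\leqslant g_1+g_2$, with strict inequality if $d\geqslant2$.

**Proof of result b).** Both $\psi_i$ and $\psi_i+\varepsilon_i$ are at least $n-d\geqslant2n/3$, and $\sum_iY_i=\operatorname{tr}(S\Omega)$. The loss of $\delta_1$ therefore exceeds that of $\delta_0$ by at most
$$\Big(\sum_i|\varepsilon_i|\Big)\Big(\frac{9\operatorname{tr}(S\Omega)}{4n^2}+\frac3{2n}\Big).$$
Since $E\operatorname{tr}(S\Omega)=nd$, the second factor has expectation at most $5/4$. This gives the bound $2\varepsilon$.

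For the other bound, let $\Lambda=\omega(\Sigma^{-1/2}S\Sigma^{-1/2})$. Then $\omega_\Sigma\leqslant\omega+\Lambda$, and Theorem 1 c) gives $\sum_i|\varepsilon_i|\leqslant C(1+\Lambda)/(\tau+\omega_\Sigma)$. The pair $(\Lambda,\operatorname{tr}(S\Omega))$ has a law free of $\Sigma$, with finite moments of all orders. Taking expectations completes the proof. □

### 7.6 Proof of Theorem 3

Let $q$ be the kernel of $\pi$, and let $G$ be as in (7). Since $\pi$ is proper, $q$ is finite and $WG$ is integrable.

**Proof of result a).** By (2),
$$2\,\partial_i\log G=k_i-l_i(O^\top\delta^{-1}O)_{ii}.$$
If $\delta\geqslant S/k_1$ for all $S$, then $G$ is non-decreasing in $t_1$. So is $W$, and the integral of $WG$ diverges as $t_1\to\infty$. If $\delta\leqslant S/k_d$ for all $S$, the same argument applies as $t_d\to-\infty$.

**Proof of result b).** A complete conflict has $A^{-1}=Oe^{s/2}$, where $O$ is any orthogonal matrix and $s_i-s_{i+1}\to\infty$. Put
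$$Q_{s,O}(S)=\frac{q(Oe^{s/2}Se^{s/2}O^\top)}{q(Oe^sO^\top)}.$$
Given $S$, choose $S_0\in\mathcal P$ below both $S$ and $I$. By (1), convergence of the posterior given $S_0$ implies that $Q_{s,O}(S)$ tends to a limit $Q(S)\in(0,\infty)$, the same along all complete conflicts. The functions $Q_{s,O}$ are convex. Hence the convergence is locally uniform and $Q$ is continuous.

Let $M$ be lower triangular with positive diagonal. In the notation of Lemma 1,
$$\frac{Q_{s,O}(MSM^\top)}{Q_{s,O}(MM^\top)}=\frac{Q_{s',OU}(NSN^\top)}{Q_{s',OU}(NN^\top)}.$$
Passing to the limit gives $Q(MSM^\top)=Q(MM^\top)Q(S)$. Thus $M\mapsto Q(MM^\top)$ is a continuous positive character of the triangular group. It equals $1$ on the matrices with unit diagonal, which form the commutator subgroup. Consequently $Q(S)=\prod_iL_{ii}^{-a_i}$ for some real $a_i$.

By (1), the limiting posterior has Laplace transform $Q(S')/Q(S)$ for $S'\geqslant S$, which determines it. Its mean is $E[\Omega\mid S]=L^{-\top}\operatorname{diag}(a_i)L^{-1}$, so the $a_i$ are positive and its estimator is $L\operatorname{diag}(1/a_i)L^\top$. By Bartlett's decomposition, the $i$th column of $\Gamma^{-1}L$ has expected squared length $k_i$. The risk is therefore $r^*+\sum_iD(k_i/a_i)$.

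It remains to prove (5). For fixed $z\in\mathbb R^d$,
$$\frac{G(s+z,O)}{G(s,O)}=e^{k\cdot z/2}Q_{s,O}(e^z)\to e^{(k-a)\cdot z/2}\tag{17}$$
as $\min_i(s_i-s_{i+1})\to\infty$. The convergence holds along every sequence, so it is uniform in $(s,O)$.

Let $z_1\geqslant\dots\geqslant z_d$. Adding $z$ to $s$ reduces neither the gaps $s_i-s_{i+1}$ nor $W(s)$. Take a ball $\mathcal B\subset\mathbb R^d$ on which all gaps are sufficiently large. If $(k-a)\cdot z>0$, then by (17) the marginal probability of $\{t\in\mathcal B+jz\}$ grows geometrically with the integer $j$, which is impossible. Hence $(k-a)\cdot z\leqslant0$.

Taking for $z$ a vector of $r$ ones followed by zeros gives (5). Taking $z=-(1,\dots,1)$ gives equality for $r=d$.

**Proof of result c).** By Lyapunov's inequality, it suffices to consider $0<|\eta|<1/2$. Take $z=\operatorname{sign}(\eta)(1,\dots,1)$. The limit in (17) is now $1$, so $\mathcal B$ can be chosen such that
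$$\Pr[t\in\mathcal B+jz]\geqslant e^{-|\eta|j}\Pr[t\in\mathcal B],\qquad j\geqslant1.$$
On this event, $|S|^\eta$ is at least a constant multiple of $e^{|\eta|dj}$. Since $d\geqslant2$, the marginal expectation of $|S|^\eta$ is infinite. On the other hand, $E[|S|^\eta\mid\Sigma]$ is a finite constant times $|\Sigma|^\eta$. Therefore $\int|\Sigma|^\eta\,\pi(d\Sigma)=\infty$. □
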